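\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\begin{document}

\title{\textbf{A SHORT PROOF OF MIXED NORMALITY IN COINTEGRATED PANELS WITH LATENT TRENDS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem of Bai, Kao and Ng (2009) for the continuously-updated (Cup) estimator of a cointegrated panel with unobserved I(1) factors. The theorem lets $T$ grow first and $n$ second. For fixed $n$, one least squares inequality and the normal equations reduce the estimator to a linear regression. The leading term of its limit is exactly mixed normal, so the passage to large $n$ needs only moment bounds. No expansion of eigenvectors and no cross-sectional central limit theorem is used. Conditional independence of the regressors across units, which the original proof uses and which cannot be omitted, is made explicit, and independence of the errors is dropped. The argument also covers the bias-corrected estimator and, after a necessary amendment of its definition, the fully modified one.

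\bigskip\noindent\textit{JEL Classification}: C13; C33
\end{abstract}

\section{Introduction}

This paper is about the proof of a known result. Bai, Kao and Ng (2009, hereafter BKN) study a panel regression in which the regressors are I(1) and the errors load on unobserved I(1) factors.\footnote{We cite their results by the numbers in arXiv:0805.1768.} They estimate the slope and the factors together by least squares and call the result the Cup estimator. Their Theorem 1 says that, as $T\to\infty$ and then $n\to\infty$, this estimator is mixed normal at rate $\sqrt nT$ once an explicit bias is removed. We prove the theorem with the same centering and the same variance, allowing for the same endogeneity, serial correlation and heterogeneity. The only limit theory we import is the classical one for a fixed number of integrated series.

Existing arguments have two laborious parts. The first is to linearize an estimator that is defined through eigenvectors. Bai (2009) proves consistency and then expands the equation for the estimated factors term by term. BKN need the corresponding two results, their Propositions 3 and 4, and prove them in a separate supplement. Moon and Weidner (2015, 2017) use the perturbation series for eigenvalues instead, and Bai and Ng (2020) shorten the expansions for the factor model without regressors.\footnote{For later work on non-stationary panels see Huang, Jin, Phillips and Su (2021), who add latent groups, and Peng, Su, Westerlund and Yang (2021), who allow general trends with exogenous regressors. These papers, like Propositions 3 and 4 of BKN, let $n$ and $T$ grow jointly. We make no claim about joint limits.} The second part is the limit theory for the linear term. BKN use a martingale central limit theorem across units, which must then be carried over to summands that are no longer conditionally independent.

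We avoid both parts by taking the limits in the order in which the theorem states them. For fixed $n$ the panel is a finite cointegrated system. The factors cannot be estimated consistently, but the space spanned by the loadings can. We therefore concentrate out the factors, and one comparison of sums of squares gives consistency and the rate $T$ for the slope and the loading space together. The normal equations then linearize the estimator. After $T\to\infty$ only Brownian motions remain, the leading term is conditionally Gaussian, and a variance bound for quadratic forms identifies its limiting variance.

The ingredients have precedents. Principal components are known to be $T$ consistent in a cointegrated system of fixed dimension (Harris, 1997). Our choice of representative for the trends is the orthogonal decomposition of Kasa (1992). Concentrating out the parameters of the long dimension is familiar from short panels (Ahn, Lee and Schmidt, 2001). Mixed normality by conditioning is as in Phillips and Hansen (1990), and sequential limits are as in Phillips and Moon (1999). We know of no earlier proof of the BKN theorem along these lines. The route depends on the factors being I(1): with stationary factors and fixed $n$, slope estimators based on principal components are generally inconsistent (Kaddoura, 2026).

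Section 2 lists the assumptions and compares them with those of BKN. Section 3 states the linearization and the main theorem. Section 4 treats the two feasible bias corrections, which the main theorem does not use, and Section 5 concludes. All proofs are in the appendix.

\section{The Model}

For $i=1,\dots,n$ and $t=1,\dots,T$, let
\begin{equation}
y_{it}=x_{it}'\beta^0+\lambda_i'F_t+u_{it},\qquad x_{it}=x_{i,t-1}+\varepsilon_{it},\qquad F_t=F_{t-1}+\eta_t ,
\end{equation}
where $x_{it}$ is $k\times1$, $F_t$ is $r\times1$, and initial values are $O_p(1)$. Stacking over $t$ gives $y_i=x_i\beta^0+F\lambda_i+u_i$. Put $U=(u_1,\dots,u_n)$ and $\Lambda=(\lambda_1,\dots,\lambda_n)'$.

Throughout, $\|\cdot\|$ is the Frobenius norm, $M_z=I-z(z'z)^{-1}z'$, and integrals are over $[0,1]$. The positive constants $c$ and $M$ may change from line to line but do not depend on $i$, $n$ or $T$. Variances of Brownian motions are taken at time one, with the loadings held fixed. Convergence in distribution of $\xi_{nT}$ to $\xi$ as $(n,T)_{seq}\to\infty$ means that $\lim_n\limsup_T|Eg(\xi_{nT})-Eg(\xi)|=0$ for every bounded continuous $g$.

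\begin{assu}\label{a1}
$E\|\lambda_i\|^4\le M$ and $\Lambda'\Lambda/n\pto\Sigma_\lambda>0$.
\end{assu}

\begin{assu}\label{a2}
$w_{it}=(u_{it},\varepsilon_{it}',\eta_t')'=\sum_{j\ge0}\Pi_{ij}v_{i,t-j}$, where $(v_{1t},v_{2t},\dots)$ is i.i.d.\ over $t$, $Ev_{it}=0$, $Ev_{it}v_{it}'=\Sigma_v>0$ and $E\|v_{it}\|^8\le M$. Moreover $|\det\sum_j\Pi_{ij}|\ge c$ and $\sum_j(1+j)^a\|\Pi_{ij}\|\le M$ for some $a>1$.
\end{assu}

\begin{assu}\label{a3}
$\frac1{nT}\sum_{i,j\le n}\sum_{t,s\le T}|Eu_{it}u_{js}|\le M$.
\end{assu}

The scaled partial sums of $w_{it}$ converge to a Brownian motion $(B_{ui},B_{\varepsilon i}',B_\eta')'$. Its covariance is $\Omega_i=\sum_hEw_{i0}w_{ih}'$, and $cI\le\Omega_i\le MI$ by Assumption \ref{a2}. The one-sided sum is $\Delta_i=\sum_{h\ge0}Ew_{i0}w_{ih}'$. Subscripts select blocks, with $b$ standing for $(\varepsilon,\eta)$, and $\Omega_{u.bi}=\Omega_{ui}-\Omega_{ubi}\Omega_{bi}^{-1}\Omega_{bui}$.

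\begin{assu}\label{a4}
Given $B_\eta$, the process $B_{\varepsilon i}$ is independent of $(B_{uj},B_{\varepsilon j})$ whenever $j\ne i$.
\end{assu}

Assumptions \ref{a1}--\ref{a3} are parts of the assumptions with the same numbers in BKN.\footnote{We have spelled out that $\Sigma_\lambda$ is nonsingular, that the bound on the coefficients includes $j=0$, and that the innovations of different units are i.i.d.\ over time jointly.} We do not need their other conditions on the errors, including independence across units.

Assumption \ref{a4} allows the regressors to load on $F_t$ and to be endogenous. It is not in BKN's list, but it is part of the conditional independence of the units, given the trends, that they invoke in both halves of the proof of their Lemma A.1. Their theorem is false if no such condition is imposed. To see this, let $F_t$ and $G_t$ be independent Gaussian random walks, let the $u_{it}$ be i.i.d.\ normal and independent of both, and put $\sigma_i=(-1)^i$ and $x_{it}=F_t-\sigma_iG_t$. Then
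\[
y_{it}=F_t+u_{it}=x_{it}+\sigma_iG_t+u_{it}.
\]
Both representations satisfy BKN's Assumptions 1--5, with zero bias and a nonsingular $D_Z$ in (\ref{sigma}) below. The slope is 0 in one and 1 in the other, so no estimator is consistent in both. This is the problem of low-rank regressors discussed by Moon and Weidner (2017).

\section{Estimation}

We first linearize the estimator with $n$ held fixed, and then state its limiting distribution.

\subsection{The Cup estimator for fixed $n$}

Following BKN, $\hat\beta_{Cup}$ is the slope component of a global minimizer of $\sum_i\|y_i-x_i\beta-F\lambda_i\|^2$ over the slope, the factors and the loadings. For a given $\beta$, let
\[
W=(y_1-x_1\beta,\dots,y_n-x_n\beta).
\]
Let the columns of $\hat F$ span the $r$ leading left singular vectors of $W$. Let $\hat P$ be the $n\times n$ projection on the corresponding right singular vectors, and put $\hat N=I_n-\hat P$. The matrix of residuals $\hat U=(\hat u_1,\dots,\hat u_n)$ satisfies
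\begin{equation}\label{svd}
\hat U=M_{\hat F}W=W\hat N,\qquad \hat PW'\hat U=0 .
\end{equation}
At $\beta=\hat\beta_{Cup}$ we also have $\sum_ix_i'\hat u_i=0$. BKN compute the estimator by alternating between this equation and the singular vectors.

The population counterparts of $\hat P$ and $\hat N$ are $P=\Lambda(\Lambda'\Lambda)^{-1}\Lambda'$ and $N=I_n-P$. In BKN's notation $P_{ij}=a_{ij}/n$. Since $\max_i\|\lambda_i\|^2=O_p(\sqrt n)$, the event
\[
\mathcal A_n=\{\Lambda\text{ has rank }r\text{ and }\max_iP_{ii}\le1/2\}
\]
has probability tending to one, and we work on it from now on. It implies $n>r$. Define
\[
\bar x_i=\sum_jN_{ij}x_j,\qquad F^*=F+U\Lambda(\Lambda'\Lambda)^{-1},\qquad U^*=UN,\qquad Z_i^*=M_{F^*}\bar x_i .
\]
Then $F\Lambda'+U=F^*\Lambda'+U^*$. We have only moved into the factors the part of the errors that lies along the loadings.

\begin{prop}\label{p1}
Let Assumptions \ref{a2} and \ref{a4} hold, fix $n$, and let $T\to\infty$.
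\begin{enumerate}
\item[(a)] $\hat\beta_{Cup}-\beta^0=O_p(T^{-1})$.
\item[(b)] For any random $\beta=\beta^0+O_p(T^{-1})$ we have $\hat P-P=O_p(T^{-1})$ and
\begin{equation}\label{lin}
\sum_ix_i'\hat u_i=\sum_iZ_i^{*\prime}u_i-\sum_iZ_i^{*\prime}Z_i^*(\beta-\beta^0)+O_p(1).
\end{equation}
\end{enumerate}
\end{prop}

Thus, up to $O_p(T^{-2})$, the estimation error is the coefficient in a pooled regression of $u_i$ on $Z_i^*$.

\subsection{The limiting distribution}

Let $Z_i=M_F\bar x_i$, $\bar\delta_i=(F'F)^{-1}F'\bar x_i$ and $\bar b_i=(\bar x_i,F)$. A bar on $\Omega$ or $\Delta$ means that it is computed from $(u_{it},\Delta\bar x_{it}',\eta_t')'$ with the loadings held fixed. With $\bar\gamma_i=\bar\Omega_{bi}^{-1}\bar\Omega_{bui}$, the bias found by BKN is
\begin{gather}
\phi_{nT}=D_{nT}^{-1}\,\frac1n\sum_i\theta_i,\qquad D_{nT}=\frac1{nT^2}\sum_iZ_i'Z_i,\notag\\
\theta_i=\frac1TZ_i'\Delta\bar b_i\,\bar\gamma_i+(I_k,\,-\bar\delta_i')(\bar\Delta_{bui}-\bar\Delta_{bi}\bar\gamma_i).\label{theta}
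\end{gather}
For a process $Y$ on $[0,1]$ write $\widetilde Y=Y-(\int YB_\eta')(\int B_\eta B_\eta')^{-1}B_\eta$. Put $Q_i=\widetilde B_{\varepsilon i}$ and $R_{ni}=\sum_jN_{ij}Q_j$, and let $C$ be the $\sigma$-field generated by $B_\eta$ and the loadings. The variance found by BKN is $\Sigma=D_Z^{-1}\Upsilon D_Z^{-1}$, where
\begin{equation}\label{sigma}
D_Z=\lim_n\frac1n\sum_iE\Big(\int R_{ni}R_{ni}'\Big|C\Big),\qquad
\Upsilon=\lim_n\frac1n\sum_i\bar\Omega_{u.bi}E\Big(\int R_{ni}R_{ni}'\Big|C\Big).
\end{equation}
As in their statement, these limits are taken to exist. Existence in probability is enough.

\begin{thm}[BKN, Theorem 1]\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, $D_Z>0$ almost surely and, as $(n,T)_{seq}\to\infty$,
\[
\sqrt nT(\hat\beta_{Cup}-\beta^0)-\sqrt n\,\phi_{nT}\dto MN(0,\Sigma).
\]
\end{thm}

Here $MN(0,\Sigma)$ is the law of a vector that is $N(0,\Sigma)$ given $\Sigma$. The proof also evaluates $\Sigma$. Let $\Psi_i=\Omega_{\varepsilon i}-\Omega_{\varepsilon\eta i}\Omega_\eta^{-1}\Omega_{\eta\varepsilon i}$, and let $\kappa=E(\int\widetilde e^{\,2}|C)$ for a standard Brownian motion $e$ independent of $C$. Then $0<\kappa\le1/2$ and
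\begin{equation}\label{closed}
D_Z=\kappa\lim_n\frac1n\sum_i\Psi_i,\qquad \Upsilon=\kappa\lim_n\frac1n\sum_i\Omega_{u.bi}\Psi_i .
\end{equation}
Since $E(\int Q_iQ_i'|C)=\kappa\Psi_i$, it follows that $\Sigma$ equals the variance that BKN obtain when $F$ is observed.

\section{Further issues}

\subsection{The bias-corrected estimator}

For a given $\beta$, define $\hat Z_i$, $\hat b_i$, $\hat\gamma_i$, $\hat\theta_i$ and $\hat\phi_{nT}$ by putting $\hat F$ and $\hat N$ in place of $F$ and $N$ above, and using
\[
\hat\Omega_i=\sum_{|h|<T}\omega(h/K)\hat\Gamma_i(h),\qquad
\hat\Delta_i=\sum_{0\le h<T}\omega(h/K)\hat\Gamma_i(h),\qquad
\hat\Gamma_i(h)=\frac1T\sum_t\hat w_{it}\hat w_{i,t+h}',
\]
where $\hat w_{it}=(\hat u_{it},\Delta\hat b_{it}')'$.\footnote{BKN print the transpose of $\hat\Gamma_i(h)$ and omit the factor $1/T$ from $\hat\theta_i$. We follow their population formula (\ref{theta}).} The bias-corrected estimator is $\hat\beta_{CupBC}=\hat\beta_{Cup}-\hat\phi_{nT}/T$, with $\hat\phi_{nT}$ evaluated at $\hat\beta_{Cup}$.

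\begin{assu}\label{a5}
The kernel $\omega$ is even, $\sum_h|\omega(h/K)|<\infty$ for each $K$, and $|1-\omega(x)|\le M|x|^q$ for some $0<q\le a$. The bandwidth $K=K_n$ satisfies $\sqrt nK^{-q}\to0$.
\end{assu}

This includes BKN's bandwidth $K\sim n^b$ with $b>1/(2q)$. Summability of the weights and the condition $q\le a$ are not written in their Assumption 6. The latter is what delivers the kernel bias $O(K^{-q})$ that they use.

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a5}, $\sqrt nT(\hat\beta_{CupBC}-\beta^0)\dto MN(0,\Sigma)$ as $(n,T)_{seq}\to\infty$.
\end{thm}

\subsection{The fully modified estimator}

Correcting at every iteration amounts to solving
\begin{equation}\label{fm}
\sum_ix_i'\hat u_i=T\sum_i\hat\theta_i ,
\end{equation}
with both sides evaluated at the same $\beta$.

\begin{thm}\label{t3}
Under Assumptions \ref{a1}--\ref{a5}, with probability tending to one as $(n,T)_{seq}\to\infty$, equation (\ref{fm}) has a solution within $1/T$ of $\hat\beta_{CupBC}$. Any solution $\hat\beta$ that is $T$ consistent for fixed $n$ satisfies $\sqrt nT(\hat\beta-\beta^0)\dto MN(0,\Sigma)$.
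\end{thm}

Equation (\ref{fm}) differs in one place from the CupFM estimator as printed in BKN. They multiply the endogeneity correction by $M_{\hat F}x_i$ instead of $\hat Z_i$, which adds
\begin{equation}\label{extra}
\sum_i(M_{\hat F}x_i-\hat Z_i)'\Delta\hat b_i\,\hat\gamma_i
\end{equation}
to the right side. This term need not be negligible. Take $k=r=1$, $\lambda_i=1$, $\sigma_i=(-1)^i$, independent standard normal variables $\zeta_{it},\nu_{it},\eta_t$, and
\begin{equation}\label{ex}
x_{it}=\sum_{s=1}^t\zeta_{is}+(1+\sigma_i)\eta_t,\qquad u_{it}=\sigma_i\zeta_{it}+\nu_{it}.
\end{equation}
This model satisfies both their assumptions and ours. The appendix shows that any $T$ consistent solution of the printed equations has $T(\hat\beta-\beta^0)\dto-1/\kappa$. Their Theorem 3 therefore needs an amendment such as (\ref{fm}).

\section{Conclusion}

When $T$ grows first, the Cup estimator is asymptotically a linear regression in a finite cointegrated system, and its mixed normality comes from the time dimension alone. The cross section serves to average the conditional variance and to dilute the effect of a projection of rank $r$. These facts suffice for the theorem of BKN and for the feasible corrections built on it.

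\appendix
\section*{Appendix}
\renewcommand{\thelem}{A.\arabic{lem}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the following classical result (Phillips, 1988; Phillips and Solo, 1992). Let $\xi_t=\sum_{j\ge0}\Pi_jv_{t-j}$ have fixed dimension, with $\sum_jj\|\Pi_j\|<\infty$ and with centered i.i.d.\ innovations having eight moments. Let $s_t=s_{t-1}+\xi_t$ with $s_0=O_p(1)$. Then $T^{-1/2}s_{[T\cdot]}$ converges to a possibly degenerate Brownian motion $B$, jointly with
\begin{equation}\label{ts}
\frac1{T^2}\sum_ts_ts_t'\dto\int BB',\qquad
\frac1T\sum_ts_t\xi_t'\dto\int B\,dB'+\sum_{h\ge0}E\xi_0\xi_h' ,
\end{equation}
and the sample autocovariances of $\xi_t$ are consistent. We apply this to the vector of all $w_{it}$ and $\Delta u_{it}$ with $i\le n$.

The convergence is joint with the loadings, and the limit is independent of them.\footnote{This is immediate if the loadings are nonrandom or independent of the innovations. In general, setting $v_t=0$ for $t\le m$ changes $(\xi_t)_{t\ge1}$ by an almost surely absolutely summable sequence. By summation by parts, it changes the statistics above by $o_p(1)$. They are therefore asymptotically independent of $\sigma(v_t,t\le m)$ for every $m$, and by approximation in $L^1$ of every fixed event. This is mixing in the sense of R\'enyi (1958).} We realize the loadings and all the Brownian motions on one probability space.

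Let $\tau_i=\Omega_\eta^{-1}\Omega_{\eta\varepsilon i}$ and $X_i=B_{\varepsilon i}-\tau_i'B_\eta$. By Assumption \ref{a4}, the processes $B_\eta,X_1,X_2,\dots$ are independent, and $\Var(X_i)=\Psi_i$ lies between $cI$ and $MI$. Put $\bar X_i=\sum_jN_{ij}X_j$. Then $R_{ni}=\widetilde{\bar X}_i$, and $\Var(\bar X_i)=\sum_jN_{ij}^2\Psi_j$ obeys bounds of the same kind because $\sum_jN_{ij}^2=N_{ii}\in[1/2,1]$.

\paragraph{Proof of Proposition \ref{p1}.}
Let $S=(F^*,x_1,\dots,x_n)$. Its limiting Brownian motion has a nonsingular covariance, so its path almost surely lies in no proper subspace. By (\ref{ts}), $T^{-2}S'S$ and its inverse are $O_p(1)$, while $S'U^*$ and $U^{*\prime}U^*$ are $O_p(T)$. With $\alpha=\beta-\beta^0$,
\[
W=U^*+SG,\qquad \hat U=U^*\hat N+S\Theta,\qquad\text{where}\quad
G=\begin{pmatrix}\Lambda'\\-I_n\otimes\alpha\end{pmatrix},\quad\Theta=G\hat N .
\]
The matrix $\Theta$ controls both estimation errors, because
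\begin{equation}\label{both}
\|\Theta\|^2=\|\Lambda'\hat N\|^2+(n-r)\|\alpha\|^2,\qquad
\|\hat P-P\|^2=2\|P\hat N\|^2\le2\|(\Lambda'\Lambda)^{-1}\|\,\|\Theta\|^2 .
\end{equation}
Expanding $\|\hat U\|^2$ and using $U^*P=0$ gives
\[
\|S\Theta\|^2=\big(\|\hat U\|^2-\|U^*\|^2\big)-2\tr(\Theta'S'U^*)+\tr\big[U^{*\prime}U^*(\hat P-P)\big].
\]
The last two terms are $O_p(T)\|\Theta\|$. In case (a) the first term is at most zero, since $(\beta^0,F^*,\Lambda)$ is a competitor in the minimization. In case (b) it is bounded above by $\|WN\|^2-\|U^*\|^2$, which is $O_p(1)$ because $WN=U^*+SGN$ and $GN=O_p(T^{-1})$. In both cases
\[
\|T\Theta\|^2\le O_p(1)(1+\|T\Theta\|).
\]
Hence $\Theta=O_p(T^{-1})$, and (\ref{both}) gives both rates.

It follows that $S'\hat U$ and $W'\hat U$ are $O_p(T)$. By (\ref{svd}), $PW'\hat U=(P-\hat P)W'\hat U=O_p(1)$. Since $WP=F^*\Lambda'+S\,O_p(T^{-1})$, we obtain $F^{*\prime}\hat U=O_p(1)$. As $x_i'F^*(F^{*\prime}F^*)^{-1}=O_p(1)$,
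\[
\sum_ix_i'\hat u_i=\sum_ix_i'M_{F^*}\hat u_i+O_p(1)=\sum_{i,j}\hat N_{ij}\,x_i'M_{F^*}(u_j^*-x_j\alpha)+O_p(1).
\]
Each $x_i'M_{F^*}(u_j^*-x_j\alpha)$ is $O_p(T)$, so $\hat N$ may be replaced by $N$. Because $N^2=N$, the result is (\ref{lin}). \qed

\bigskip
We now prepare the limit in $n$. Regress $B_{ui}$ on $X_i$ and $B_\eta$:
\[
B_{ui}=g_i'X_i+g_{\eta i}'B_\eta+V_i,\qquad \|g_i\|\le M .
\]
By Assumption \ref{a4}, $V=(V_1,\dots,V_n)'$ is independent of $C$ and of \emph{all} the $X_j$. Its covariance $\Omega^+$ has diagonal entries $\Omega_{u.bi}$, and $0\le\Omega^+\le\Var(B_{u1},\dots,B_{un})$. The entries of the last matrix are bounded, and their absolute sum is at most $Mn$ by Assumption \ref{a3}. Therefore $\|\Omega^+\|^2\le Mn$.

If $B_{ui}$ is regressed on $(\bar X_i,B_\eta)$ instead, the residual is $V_i+H_i$, where $H_i$ is the residual of $g_i'X_i$ on $\bar X_i$. Its variance is at most that of $g_i'(X_i-\bar X_i)=g_i'\sum_jP_{ij}X_j$. Since $\sum_jP_{ij}^2=P_{ii}$ and $\tr P=r$,
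\begin{equation}\label{H}
\Cov(\bar X_i,H_i)=0,\qquad\sum_i\Var(H_i)\le M .
\end{equation}
In particular $\sum_i|\bar\Omega_{u.bi}-\Omega_{u.bi}|\le M$.

In the two lemmas, $H_1,\dots,H_n$ are any linear combinations of the coordinates of $X_1,\dots,X_n$ whose coefficients depend only on the loadings.

\begin{lem}\label{l1}
Let $\mu=\sum_i\Cov(\bar X_i,H_i)$. Given $C$, the vector $\sum_i\int R_{ni}H_i$ has mean $\kappa\mu$, and the mean of $\sum_i\int R_{ni}\,dH_i$ is a scalar multiple of $\mu$. Each coordinate of either vector has conditional variance at most $M\sum_i\Var(H_i)$.
\end{lem}

\begin{proof}
Stack the $\Psi_i^{-1/2}X_i$ into a standard Brownian motion $e$ of dimension $nk$, independent of $C$. Fix one of the $k$ coordinates. Write the vector of that coordinate of $\bar X_1,\dots,\bar X_n$ as $A_1e$, and write $(H_1,\dots,H_n)'=A_2e$. Let $L=A_1'A_2$. Then $\tr L$ is the chosen coordinate of $\mu$. Since $A_1A_1'\le MI$, we have $\|L\|^2\le M\|A_2\|^2=M\sum_i\Var(H_i)$.

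The chosen coordinate of the sum is $\sum_{j,l}L_{jl}J_{jl}$, with $J_{jl}=\int\widetilde e_je_l$ in the first case and $J_{jl}=\int\widetilde e_j\,de_l$ in the second. In both cases $E(J_{jl}^2|C)\le M$. In the first this follows from the Cauchy--Schwarz inequality. In the second, with $f=(\int B_\eta B_\eta')^{-1/2}B_\eta$,
\[
J_{jl}=\int e_j\,de_l-\Big(\int e_jf'\Big)\Big(\int f\,de_l\Big),
\]
and the last two factors are conditionally Gaussian with covariances at most $I_r$.

Given $C$, the $J_{jj}$ are i.i.d. For $j\ne l$, reversing the sign of $e_j$ or of $e_l$ shows that $J_{jl}$ is centered and uncorrelated with every other $J$ except $J_{lj}$. So the mean is $E(J_{11}|C)\tr L$ and the variance is at most $M\|L\|^2$.
\end{proof}

\begin{lem}\label{l2}
Let $D_n=\frac1n\sum_i\int R_{ni}R_{ni}'$. As $n\to\infty$, $D_n\pto D_Z>0$, and (\ref{closed}) holds. If the $H_i$ satisfy (\ref{H}), then
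\[
D_n^{-1}\frac1{\sqrt n}\sum_i\int R_{ni}\,d(V_i+H_i)\dto MN(0,\Sigma).
\]
\end{lem}

\begin{proof}
Let $A$ be a nonrandom $n\times n$ matrix. Apply Lemma \ref{l1} with a coordinate of $\sum_jA_{ij}\bar X_j$ in the role of $H_i$. It shows that $\sum_{i,j}A_{ij}\int R_{ni}R_{nj}'$ is within $O_p(\|A\|)$ of its conditional mean, which is $\kappa\sum_i(NAN)_{ii}\Psi_i$. Since $A-NAN=PA+NAP$, the Cauchy--Schwarz inequality gives $\sum_i|(A-NAN)_{ii}|\le2\sqrt r\|A\|$. Hence
\begin{equation}\label{lln}
\sum_{i,j}A_{ij}\int R_{ni}R_{nj}'=\kappa\sum_iA_{ii}\Psi_i+O_p(\|A\|),
\end{equation}
and the same holds for the conditional mean of the left side.

Taking $A=I_n$ proves the claims about $D_n$ and $D_Z$. In the definition of $\Upsilon$ we may replace $\bar\Omega_{u.bi}$ by $\Omega_{u.bi}$, because the conditional expectations are bounded. Taking for $A$ first the diagonal part of $\Omega^+$ and then $\Omega^+$ itself gives the formula for $\Upsilon$ and
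\[
\Upsilon_n:=\frac1n\sum_{i,j}\Omega^+_{ij}\int R_{ni}R_{nj}'\pto\Upsilon .
\]
Given $C$ and the $X_j$, the vector $D_n^{-1}n^{-1/2}\sum_i\int R_{ni}\,dV_i$ is exactly $N(0,D_n^{-1}\Upsilon_nD_n^{-1})$. By bounded convergence its characteristic function tends to that of $MN(0,\Sigma)$. Finally, $\sum_i\int R_{ni}\,dH_i=O_p(1)$ by Lemma \ref{l1} and (\ref{H}).
\end{proof}

\paragraph{Proof of Theorem \ref{t1}.}
Fix $n$ and let $T\to\infty$. Then $D_{nT}\dto D_n$, which is nonsingular because $n>r$ and the coordinates of $Q_1,\dots,Q_n$ are linearly independent functions. Put $\Gamma_{ij}=Eu_{it}u_{jt}$. Since $F^*-F=U\Lambda(\Lambda'\Lambda)^{-1}$, we have $T^{-2}Z_i^{*\prime}Z_i^*=T^{-2}Z_i'Z_i+o_p(1)$ and
\[
\frac1TZ_i^{*\prime}u_i=\frac1TZ_i'u_i-\bar\delta_i'(\Lambda'\Lambda)^{-1}\sum_j\lambda_j\Gamma_{ij}+o_p(1).
\]
Next, $Z_{it}=(I_k,-\bar\delta_i')\bar b_{it}$, so (\ref{ts}) gives
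\[
\frac1TZ_i'u_i-\theta_i=(I_k,-\bar\delta_i')\Big[\frac1T\bar b_i'(u_i-\Delta\bar b_i\bar\gamma_i)-(\bar\Delta_{bui}-\bar\Delta_{bi}\bar\gamma_i)\Big]\dto\int R_{ni}\,d(V_i+H_i),
\]
with the $H_i$ defined before (\ref{H}). The left side of (\ref{lin}) vanishes at $\hat\beta_{Cup}$. Therefore
\begin{equation}\label{fixedn}
\sqrt nT(\hat\beta_{Cup}-\beta^0)-\sqrt n\phi_{nT}\dto D_n^{-1}\frac1{\sqrt n}\Big[\sum_i\int R_{ni}\,d(V_i+H_i)-\rho_n\Big],
\end{equation}
where
\[
\rho_n=\sum_{i,j}\Gamma_{ij}\bar\pi_i'(\Lambda'\Lambda)^{-1}\lambda_j,\qquad
\bar\pi_i=\Big(\int B_\eta B_\eta'\Big)^{-1}\sum_jN_{ij}\int B_\eta B_{\varepsilon j}' .
\]

Now let $n\to\infty$. By Lemma \ref{l2} it is enough to show that $\rho_n=O_p(1)$. Let $z_i=\|\int B_\eta B_{\varepsilon i}'\|$, so that $Ez_i^2\le M$. Since $\sum_j|P_{ij}|z_j\le\|\lambda_i\|\,\|(\Lambda'\Lambda)^{-1}\|\sum_j\|\lambda_j\|z_j$, we have $\|\bar\pi_i\|\le O_p(1)(z_i+\|\lambda_i\|)$, with a factor common to all $i$. Thus
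\[
\|\rho_n\|\le O_p(1)\,\frac1n\sum_{i,j}|\Gamma_{ij}|(z_i+\|\lambda_i\|)\|\lambda_j\| .
\]
The normalized sum has bounded expectation, because the terms with $t=s$ in Assumption \ref{a3} give $\sum_{i,j}|\Gamma_{ij}|\le Mn$. \qed

\bigskip
This completes the proof of the main theorem. The rest of the appendix concerns Section 4.

\paragraph{Proof of Theorem \ref{t2}.}
Let $\bar\tau_i=\sum_jN_{ij}\tau_j$, $b_i^*=(\bar x_i-F^*\bar\tau_i,\,F^*)$ and $w_{it}^*=(u_{it}^*,\Delta b_{it}^{*\prime})'$. A star on $\Omega$, $\Delta$ or $\gamma$ refers to $w_{it}^*$. A superscript $K$ refers to the same quantity with the $h$th autocovariance weighted by $\omega(h/K)$. The limit of $b_i^*$ is $B_i^*=(\bar X_i',B_\eta')'$, so $cI\le\Omega^*_{bi}\le MI$.

We first bound the kernel bias. Each coordinate of $w_{it}^*$ is a combination of coordinates of the $w_{jt}$ and $w_{j,t-1}$. The absolute coefficients sum to at most $\ell_i=L_n(1+\|\lambda_i\|)$, where $1\le L_n=O_p(1)$ depends only on the loadings. Assumptions \ref{a2} and \ref{a5} then give
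\[
\|\Omega_i^K-\Omega_i^*\|+\|\Delta_i^K-\Delta_i^*\|\le M\ell_i^2K^{-q},\qquad \max_i\ell_i^2K^{-q}=O_p(\sqrt nK^{-q})=o_p(1).
\]
So on an event that depends only on the loadings and has probability tending to one, all $\Omega_{bi}^K\ge cI$, $\|\gamma_i^K\|\le M\ell_i$ and $\|\gamma_i^K-\gamma_i^*\|\le M\ell_i^3K^{-q}$.

Fix $n$, work on that event, and take any $\beta=\beta^0+O_p(T^{-1})$. Neither $\hat Z_i$ nor $\hat\theta_i$ changes if we choose another basis $\hat F$, or subtract $\hat F\bar\tau_i$ from the first block of $\hat b_i$. Make this subtraction, with $\hat F=W\hat P\Lambda(\Lambda'\Lambda)^{-1}$. By the proof of Proposition \ref{p1}, $\hat b_i-b_i^*$ and $\hat u_i-u_i^*$ then have the form $(S,U^*)\,O_p(T^{-1})$. Their norms are $O_p(1)$, and the norms of their first differences are $O_p(T^{-1/2})$. They alter $T^{-2}b_i^{*\prime}b_i^*$, $T^{-1}b_i^{*\prime}\Delta b_i^*$ and the sample autocovariances by $O_p(T^{-1/2})$, uniformly in the lag. The kernel weights are summable and do not depend on $T$, so
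\begin{equation}\label{thetahat}
\hat\theta_i=\frac1TZ_i^{*\prime}\Delta b_i^*\gamma_i^K+(I_k,-\delta_i^{*\prime})(\Delta^K_{bui}-\Delta^K_{bi}\gamma_i^K)+o_p(1),
\end{equation}
where $\delta_i^*=(F^{*\prime}F^*)^{-1}F^{*\prime}\bar x_i-\bar\tau_i$. Since $\sum_iZ_i^{*\prime}u_i=\sum_iZ_i^{*\prime}u_i^*$, equation (\ref{lin}) gives
\begin{equation}\label{bc}
T(\hat\beta_{CupBC}-\beta^0)=D_{nT}^{-1}\frac1n\sum_i\Big(\frac1TZ_i^{*\prime}u_i^*-\hat\theta_i\Big)+o_p(1).
\end{equation}
Let $\pi_i^*=(\int B_\eta B_\eta')^{-1}\int B_\eta\bar X_i'$, and let $V_i^*$ be the residual of $\sum_jN_{ij}B_{uj}$ on $B_i^*$. By (\ref{ts}), the $i$th summand converges to $\int R_{ni}\,dV_i^*+\epsilon_i$, where
\[
\epsilon_i=(I_k,-\pi_i^{*\prime})\Big[\int B_i^*dB_i^{*\prime}\,(\gamma_i^*-\gamma_i^K)+(\Delta^*_{bui}-\Delta^K_{bui})-(\Delta^*_{bi}-\Delta^K_{bi})\gamma_i^K\Big].
\]

Now let $n\to\infty$. Given the loadings, $\int B_\eta\bar X_i'$ and $\int B_i^*dB_i^{*\prime}$ have bounded second moments. Also $E\|\lambda_i\|^3\le M$. Hence $\sum_i\|\epsilon_i\|=O_p(nK^{-q})=o_p(\sqrt n)$.

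Further, $V_i^*=\sum_jN_{ij}V_j+H_i^*$, where $H_i^*$ is the residual of $\sum_jN_{ij}g_j'X_j$ on $\bar X_i$. Its variance is at most that of $\sum_{j\ne i}N_{ij}(g_j-g_i)'X_j$, hence at most $MP_{ii}$. So the $H_i^*$ satisfy (\ref{H}). As $N^2=N$, we have $\sum_i\int R_{ni}\,dV_i^*=\sum_i\int R_{ni}\,d(V_i+H_i^*)$, and Lemma \ref{l2} applies. \qed

\paragraph{Proof of Theorem \ref{t3}.}
Fix $n$ and work on the same event. Put $z=T(\beta-\hat\beta_{CupBC})$, and let $m(z)$ be the right side of (\ref{fm}) minus the left side, divided by $nT$. The leading term of (\ref{thetahat}) does not depend on $\beta$. So (\ref{lin}) and (\ref{bc}) give
\begin{equation}\label{mz}
m(z)=D_{nT}z+o_p(1)\qquad\text{for every random }z=O_p(1).
\end{equation}
A $T$ consistent solution therefore has $z=o_p(1)$, and Theorem \ref{t2} gives its limit.

Because $z$ may be random, (\ref{mz}) is uniform on $\|z\|\le1$. On this ball the $r$th singular value of $W$ is of exact order $T$ and the next is $O_p(\sqrt T)$. With probability tending to one, $m$ is thus continuous on the ball and $z'm(z)>0$ on its boundary. Brouwer's theorem gives a zero. \qed

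\paragraph{Verification of example (\ref{ex}).}
Here $\tau_i=0$, $\Psi_i=1$ and $g_i=\sigma_i$. Hence $D_Z=\kappa$, and $\gamma_i^K-(\sigma_i,0)'\to0$ uniformly in $i$ as $n\to\infty$. The average $x_{\cdot t}=n^{-1}\sum_ix_{it}$ is $(1+O(n^{-1}))\eta_t$ plus a random walk with innovation variance $1/n$. As in (\ref{thetahat}), the term (\ref{extra}) divided by $nT$ equals
\[
\frac1n\sum_i\Big(\frac1Tx_\cdot'M_{F^*}\Delta b_i^*\Big)\gamma_i^K+o_p(1).
\]
As $T\to\infty$, the stationary part of $x_\cdot$ contributes $(\sigma_i,1)+O(n^{-1})$ to the expression in parentheses. By (\ref{ts}), the contribution of the random walk to the whole average has a limit that is $O_p(n^{-1/2})$. The sequential limit of the average is therefore 1. Adding this term to (\ref{mz}) shows that a $T$ consistent solution has $z\dto-1/\kappa$. Since $T(\hat\beta_{CupBC}-\beta^0)\dto0$, the claim follows. \qed

\section*{References}
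\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Ahn, S. C., Lee, Y. H. and Schmidt, P. (2001). GMM estimation of linear panel data models with time-varying individual effects. \emph{Journal of Econometrics} 101, 219--255.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Bai, J., Kao, C. and Ng, S. (2009). Panel cointegration with global stochastic trends. \emph{Journal of Econometrics} 149, 82--99. arXiv:0805.1768.
\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Harris, D. (1997). Principal components analysis of cointegrated time series. \emph{Econometric Theory} 13, 529--557.
\item Huang, W., Jin, S., Phillips, P. C. B. and Su, L. (2021). Nonstationary panel models with latent group structures and cross-section dependence. \emph{Journal of Econometrics} 221, 198--222.
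\item Kaddoura, Y. (2026). Interactive effects with a fixed number of units: identification and estimation. arXiv:2612.21985.
\item Kasa, K. (1992). Common stochastic trends in international stock markets. \emph{Journal of Monetary Economics} 29, 95--124.
\item Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
\item Moon, H. R. and Weidner, M. (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory} 33, 158--195.
\item Peng, B., Su, L., Westerlund, J. and Yang, Y. (2021). Interactive effects panel data models with general factors and regressors. arXiv:2111.11506.
\item Phillips, P. C. B. (1988). Weak convergence to the matrix stochastic integral $\int_0^1B\,dB'$. \emph{Journal of Multivariate Analysis} 24, 252--264.
\item Phillips, P. C. B. and Hansen, B. E. (1990). Statistical inference in instrumental variables regression with I(1) processes. \emph{Review of Economic Studies} 57, 99--125.
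\item Phillips, P. C. B. and Moon, H. R. (1999). Linear regression limit theory for nonstationary panel data. \emph{Econometrica} 67, 1057--1111.
\item Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20, 971--1001.
\item R\'enyi, A. (1958). On mixing sequences of sets. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 9, 215--228.
\end{list}

\end{document}
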